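# Distributed Subspace Descent at a Linear Rate Set by the Dimension of the Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonsmooth regularizers are used to obtain solutions with few nonzero blocks, few jumps, or low rank. We show that the dimension $s$ of this structure can replace the ambient dimension in the linear rate of a distributed first-order method, measured per transmitted real number. We consider $M$ workers with smooth, strongly convex losses of condition number $\kappa$. A master holds an arbitrary convex regularizer, knows the type of structure but not $s$, and solves its subproblems exactly. To reach relative accuracy $\varepsilon$, each worker sends on average $O\big((s+\sqrt\kappa+s\sqrt{\kappa/M})\log(1/\varepsilon)\big)$ numbers, plus an explicit overhead that is independent of $\varepsilon$. No nondegeneracy is assumed, and the overhead depends on no identification margin.**

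## I. Introduction

The object of this paper is the distributed solution of

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),\qquad f=\frac1M\sum_{i=1}^M f_i, \tag{1}$$

where worker $i$ holds $f_i$ and a master holds $g$. Throughout, each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $g$ is proper, convex and lower semicontinuous. We write $\kappa=L/\mu$ and denote the minimizer by $x^\star$. Workers report projections of their gradients onto subspaces. The *cost* of a method is the number of real scalars that each worker sends.

For this problem, Grishchenko, Iutzeler and Malick [8, Theorem 1] prove that their method `DRPSD` converges in mean square with ratio $1-\lambda_{\min}(\mathsf P)\,2\gamma\mu L/(\mu+L)$. Here $\gamma\le 2/(\mu+L)$ is the step size and $\mathsf P$ is the mean projection onto the sampled subspace $\mathfrak S$. Since $\lambda_{\min}(\mathsf P)\le \mathbb E[\dim\mathfrak S]/n$, the guaranteed cost is at best of order $n\kappa\log(1/\varepsilon)$ when $\kappa\ge2$, however simple $x^\star$ is.

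Two lines of work improve on this. The first combines sketching [12] or compression with acceleration [11], [17]. With

$$\Gamma(d)=d+\sqrt\kappa+d\sqrt{\kappa/M},$$

the sharp analysis of `ADIANA` in [13], stated for $g=0$, gives the cost $\Gamma(n)\log(1/\varepsilon)$ up to logarithms. Non-Euclidean mirror steps can also save a factor of about $\sqrt n$ on smooth problems with sparse solutions [5]. In these bounds, a power of $n$ still multiplies $\log(1/\varepsilon)$.

The second line shortens the messages once the iterates have identified the structure of $x^\star$ [9], [10], [16]. These results rely on nondegeneracy, and known bounds on the identification time diverge as the margin vanishes [18]. For degenerate problems, one may only identify a larger structure [4], [7].

Here we give a method whose expected cost is

$$O\big(\Gamma(s)\log(1/\varepsilon)\big)+\text{an overhead independent of }\varepsilon,$$

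where $s$ is the unknown dimension of the structure of $x^\star$. The bound is global, holds for every $g$, and includes degenerate problems. It covers coordinate, block, variation and rank sparsity, as well as any finite family of subspaces. The reason is that $x^\star$ is hard to approximate by an identified subspace only near a bounded number of scales. We pay for the ambient dimension near these scales and jump across the others.

## II. Algorithm

We write $P_E$ for the orthogonal projection onto $E$, $\Delta(x)=F(x)-F(x^\star)$, and

$$B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle,\qquad \mathbf{pg}(x)=\mathbf{prox}_{g/L}\big(x-\nabla f(x)/L\big).$$

One evaluation of $\mathbf{pg}$ costs $n$. The letter $C$ denotes absolute constants. The machines share a random seed and know $\mu$, $L$ and the structure defined next.

### A. Structures

A structure tells the master which subspace to trust when it knows $x^\star$ up to an error $R$.

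**Definition 1** (Structure). *Let $\chi\ge1$ and $\log(2n)\le b\le n$. A structure assigns to each $c\in\mathbb R^n$ and $R>0$ a subspace $V$, its complement $W=V^\perp$, and nonempty closed sets $\Sigma_0,\Sigma_1,\ldots\subseteq W$. We require $\Sigma_0=\{0\}$, and $\Sigma_t=W$ if $bt\ge n$. If $0<bt<n$, we require a set $\mathcal N_t$ of at most $\mathrm e^{bt}$ unit vectors of $W$ such that (with $\max\emptyset=0$)*

$$\langle v,u-u'\rangle\le2\|u-u'\|\max_{a\in\mathcal N_t}|\langle a,v\rangle|\qquad(u,u'\in\Sigma_t,\ v\in W). \tag{2}$$

**Definition 2** (Complexity). *Let $1\le s\le n$ and $\rho\ge1$. The point $x^\star$ has complexity $(s,\rho)$ if there is a list of at most $\rho$ positive numbers, called its scales, such that whenever $\|c-x^\star\|\le R$:*

*(i) $\dim V\le s$;*

*(ii) if $0<q\le1/4$ and at most $t$ entries of the list lie in $[qR,R/q]$, then $\operatorname{dist}(P_Wx^\star,\Sigma_t)\le\chi qR$.*

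For a sparse vector, $V$ is spanned by the coordinates where $|c_{[i]}|>2R$, the set $\Sigma_t$ consists of the $t$-sparse vectors of $W$, and the scales are the moduli of the nonzero entries. Section III treats this and the other examples.

### B. Sketched passes

A *block* is a nonzero subspace $E$, together with a norm $|\cdot|$ on $E$ and a number $\delta_E\in[1,\dim E]$, such that $\Phi_E=\frac12|\cdot|^2$ is strictly convex and

$$\mathbb E\,\Phi_E(v+\tau\xi)\le\Phi_E(v)+\delta_E\tau^2/2\qquad(v\in E,\ \tau\in\mathbb R), \tag{3}$$

where $\xi$ is standard Gaussian in $E$. The conjugate $\Phi_E^*=\frac12|\cdot|_*^2$ is then differentiable. The Euclidean norm gives a block with $\delta_E=\dim E$.

Algorithm 1 uses at most two orthogonal blocks; zero subspaces are omitted. Let $P_0$ project onto the orthogonal complement of their sum. We only call the algorithm when the master can compute $P_0\nabla f$ by itself. Its parameters are

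$$\theta=\frac1{2\sqrt\kappa},\quad \eta=\frac1{\sqrt{\mu L}},\quad T=\lceil108\sqrt\kappa\rceil,\quad \beta_E=\frac14\sqrt{\frac{\delta_E}{M\dim E}},\quad r_E=\Big\lceil\frac{4\delta_E}{M\beta_E}\Big\rceil,$$

$$\alpha=1-\theta-\sum_E\beta_E\ge0,\qquad \Psi(z)=\tfrac12\|z-z_0\|^2+\sum_E\Phi_E^*\big(P_E(z-z_0)\big).$$

---
**Algorithm 1** Sketched accelerated pass

1: [M] Input: blocks, a start $x_0\in\operatorname{dom}g$, a center $z_0$. Set $w_E=x_0$
2: **for** $k=0,\ldots,T-1$ **do**
3: &emsp;[M] $y=\theta z_k+\sum_E\beta_Ew_E+\alpha x_k$
4: &emsp;[W$_i$] For each $E$, send $P_E\nabla f_i(w_E)$ if $w_E$ has just been set
5: &emsp;[W$_i$] For each $E$, draw $\Xi_{iE}$ with $r_E$ standard Gaussian columns in $E$, and send $\Xi_{iE}^\top\nabla f_i(y)$
6: &emsp;[M] $G=P_0\nabla f(y)+\frac1M\sum_{i,E}\big[P_E\nabla f_i(w_E)+\frac1{r_E}\Xi_{iE}\Xi_{iE}^\top(\nabla f_i(y)-\nabla f_i(w_E))\big]$
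7: &emsp;[M] $z_{k+1}=\arg\min_z\{\eta\langle G,z\rangle+\eta g(z)+B_\Psi(z,z_k)\}$
8: &emsp;[M] $x_{k+1}=y+\theta(z_{k+1}-z_k)$. For each $E$, set $w_E=x_k$ with probability $\beta_E$
9: **end for**; return $\bar x=\frac1T\sum_{k<T}x_k$

---

The tags [M] and [W$_i$] mark the master's and the workers' steps, and all random draws are independent. The coupling with the points $w_E$ is that of Katyusha [2] in its loopless form [15]. Using a non-Euclidean mirror step with isotropic directions comes from [5].

### C. Jumps and searches

Set

$$\omega=\frac1{4n\kappa\chi},\qquad\Lambda=\log\frac1\omega,\qquad\varphi(t)=\sqrt{\frac{n\kappa bt}M}.$$

Given $(c,R)$ and the associated $V,W,\Sigma_t$, we use two procedures. In both, each pass starts from the output of the preceding one.

**Jump$(h)$** tries to multiply the error bound by $\omega^h$. The workers send $\nabla f_i(c)$. With $\zeta=\chi\omega^{6h}R$, form the surrogate problem

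$$\tilde f_i(x)=f_i(P_Vx)+\langle\nabla f_i(c),P_Wx\rangle+\tfrac\mu2\|P_Wx\|^2,\qquad \tilde g=g+\iota_{\{\|P_Wx\|\le\zeta\}}, \tag{4}$$

where $\iota$ is the convex indicator. If $\tilde g\equiv+\infty$, return $c$. Otherwise (4) satisfies the assumptions of (1), and the master knows $P_W\nabla\tilde f$ everywhere. On (4), take one proximal gradient step from $c$ with step size $1/L$. Then run $\lceil7h\log_2(1/\omega)\rceil$ passes with the Euclidean block $V$ and $z_0=x_0$.

**Search$(t)$** tries to multiply the error bound by $\omega$. Starting from $c$, it runs $\lceil7\log_2(1/\omega)\rceil$ passes on (1) with the blocks $V$ and $W$. Each pass uses the center $z_0=P_Vx_0+u_0$, where $u_0$ is a point of $\Sigma_t$ nearest to $P_Wx_0$; restarts from sparsified centers also appear in [14].

In a search, the block $V$ is Euclidean, and so is $W$ if $15bt\ge\dim W$. Otherwise let $\mathcal A$ be the union of $\mathcal N_t$ and an orthonormal basis of $W$, let $p$ be the least even integer with $p\ge4bt$, and take

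$$|v|=\Big(\sum_{a\in\mathcal A}\langle a,v\rangle^p\Big)^{1/p},\qquad\delta_W=15bt. \tag{5}$$

---
**Algorithm 2** Multiscale Subspace Descent - `MSD`

1: [M] Input: $x^0$. Set $c=\mathbf{pg}(x^0)$ and $R_0=\kappa\|x^0-c\|$; stop if $R_0=0$
2: [M] Write $R_j=\omega^jR_0$ for $j\in\mathbb Z$. Set $j=0$, $h=1$, $H=2^{\lceil\log_2n\rceil}$
3: **loop**
4: &emsp;[M] Broadcast $(c,R_j)$, which determines $V,W,\Sigma_t$
5: &emsp;[M, W$_i$] $x=\text{Jump}(h)$
6: &emsp;**if** $\kappa\|x-\mathbf{pg}(x)\|\le R_{j+h}$ **then** $c=\mathbf{pg}(x)$, $j\leftarrow j+h$, $h\leftarrow\min\{2h,H\}$
7: &emsp;**else if** $h>1$ **then** $h\leftarrow h/2$
8: &emsp;**else**
9: &emsp;&emsp;[M] Let $t$ be the least positive integer with $\varphi(t)\ge n+\Gamma(\dim V)$
10: &emsp;&emsp;[M, W$_i$] **repeat** $x=\text{Search}(t)$, $t\leftarrow4t$ **until** $\kappa\|x-\mathbf{pg}(x)\|\le R_{j+1}$
11: &emsp;&emsp;[M] $c=\mathbf{pg}(x)$, $j\leftarrow j+1$
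12: **end loop**

---

We call $j$ the *level*. The algorithm is given neither $s$, $\rho$, the scales, nor the target accuracy.

**Theorem 1** (`MSD` convergence rate). *Under the assumptions of (1), suppose that $x^\star$ has complexity $(s,\rho)$ for a structure with constants $(b,\chi)$. For $\varepsilon\in(0,1)$, put*

$$\ell=\Lambda+\log(1/\varepsilon),\qquad m=\min\{\ell,\rho\Lambda\}.$$

*Let $N(\varepsilon)$ be the cost incurred until $R_j\le\varepsilon R_0/(2\kappa)$. From that time on, $\|c-x^\star\|\le\varepsilon\|x^0-x^\star\|$. Moreover:*

*(a) The expected cost satisfies*

$$\mathbb E\,N(\varepsilon)\le C\min\Big\{\Gamma(n)\,\ell,\ \ \Gamma(s)\,\ell+nm+\sqrt{nb\rho\Lambda m\,\kappa/M}\Big\}.$$

*(b) Almost surely, $\limsup_{\varepsilon\to0}N(\varepsilon)/\log(1/\varepsilon)\le C\,\Gamma(s)$.*

*(c) Up to that time, each worker receives on average at most $C\sqrt\kappa\,(s\ell+nm\log 2n)$ scalars.*

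Since $m\le\rho\Lambda$, the terms containing $m$ stay bounded as $\varepsilon\to0$. The coefficient of $\log(1/\varepsilon)$ is therefore $\Gamma(s)$, against $n\kappa$ in [8] and $\Gamma(n)$ in [13]. It is the coefficient that [13] gives for a smooth problem in $\mathbb R^s$.

## III. Identification

The proximal operator alone does not deliver such a rate. Let $\kappa\ge2$, $f_i(x)=\frac\mu2\|x\|^2-\langle\mathbf 1,x\rangle$ and $g=\|\cdot\|_1$, so that $x^\star=0$. Run `DRPSD` from $x^0=\mathbf 1$ with coordinate subspaces. Each selection of a coordinate multiplies it by $1-\gamma\mu>0$, so no iterate is sparse. After $N$ scalars, the inequality of arithmetic and geometric means gives $\|x\|\ge(1-\gamma\mu)^{N/n}\|x^0\|$. The cost is thus $\Omega(n\kappa\log(1/\varepsilon))$, even with adaptive selection.

We instead threshold at a certified error bound, as in [6]. Let $(D_i)_{i\in\mathcal I}$ be finitely many linear maps on $\mathbb R^n$, of operator norm at most $1$ and rank at most $d$. Put

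$$\mathcal K_I=\bigcap_{i\in I}\ker D_i,\qquad I(x,\tau)=\{i:\|D_ix\|\le\tau\}.$$

Choose $\chi\ge1$ such that $\operatorname{dist}(x,\mathcal K_I)\le\chi\max_{i\in I}\|D_ix\|$ for all $x$ and $I$. Such a constant exists by equivalence of norms on each $\mathcal K_I^\perp$, and it depends only on the maps.

**Proposition 1** (Examples of structures). *In (a) and (b), let $s=\max\{1,\dim\mathcal K_{I(x^\star,0)}\}$.*

*(a) There is a structure with $b=\min\{n,\,4d+2\log(|\mathcal I|+1)+\log2n\}$ for which every $x^\star$ has complexity $(s,\rho)$, where $\rho=\max\{1,\#\{i:D_ix^\star\ne0\}\}$.*

*(b) There is a structure with $b=n$ for which every $x^\star$ has complexity $(s,s)$.*

*(c) On $\mathbb R^n=\mathbb R^{n_1\times n_2}$, there is a structure with $b=\min\{n,11(n_1+n_2)\}$ and $\chi=4\sqrt n$ for which every matrix of rank at most $\rho$, with $\rho\ge1$, has complexity $(\min\{n,\rho(n_1+n_2)\},\rho)$.*

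*Proof.* It suffices to define $\Sigma_t$ and check (ii) when $bt<n$. For (a) and (b), take $V=\mathcal K_{I(c,2R)}$. If $\|c-x^\star\|\le R$, then

$$I(x^\star,R)\subseteq I(c,2R)\subseteq I(x^\star,3R), \tag{6}$$

which gives (i).

(a) Let $\Sigma_t$ be the union of the subspaces $W\cap\mathcal K_{I(c,2R)\setminus A}$ over $|A|\le t$. There are at most $(|\mathcal I|+1)^t$ of them, each of dimension at most $td$. For each sum $U$ of two of them, take a $1/2$-net of its unit sphere with at most $5^{2td}$ points. Then $\|P_Uv\|\le2\max_a|\langle a,v\rangle|$ over this net. The union of the nets has at most $\mathrm e^{bt}$ points and satisfies (2).

The scales are the nonzero numbers $\|D_ix^\star\|$. Let $A=I(c,2R)\setminus I(x^\star,qR)$. By (6), each $i\in A$ gives a scale in $(qR,3R]$, so $|A|\le t$. The point $x^\star$ is within $\chi qR$ of $\mathcal K_{I(x^\star,qR)}=\mathcal K_{I(c,2R)\setminus A}$. This subspace contains $V$, so $P_W$ maps it into $\Sigma_t$. This gives (ii).

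(b) Take as scales the points where the nonincreasing map $\tau\mapsto\mathcal K_{I(x^\star,\tau)}$ changes. They are positive, and there are at most $s$ of them. Only $t=0$ needs checking. If no scale lies in $[qR,R/q]$, then (6) gives $V=\mathcal K_{I(x^\star,qR)}$, and (ii) follows.

(c) Consider the singular values of $c$ that exceed $R$. Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the corresponding left and right singular subspaces. Define $W$ by $P_Wx=\Pi_1x\Pi_2$, and let $\Sigma_t$ consist of the matrices of $W$ of rank at most $t$. By Weyl's inequality, at most $\rho$ singular values of $c$ exceed $R$, which gives (i).

Write a reduced singular value decomposition $x^\star=\sum_a\sigma_au_av_a^\top$ and take the $\sigma_a$ as scales. The operator norms of $\Pi_1x^\star$ and $x^\star\Pi_2$ are at most $2R$. Hence $\|\Pi_1u_a\|$ and $\|\Pi_2v_a\|$ are at most $2R/\sigma_a$, and

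$$\|P_W(\sigma_au_av_a^\top)\|\le\min\{\sigma_a,4R^2/\sigma_a\}.$$

This is at most $4qR$ when $\sigma_a\notin[qR,R/q]$, and there are at most $\sqrt n$ such terms. The other projected terms add up to an element of $\Sigma_t$. This gives (ii).

Finally, by [3, Lemma 3.1], the $n_1\times n_2$ matrices of unit Frobenius norm and rank at most $r$ contain an $\epsilon$-net with at most $(9/\epsilon)^{(n_1+n_2+1)r}$ points. Apply this in $W$, viewed as a space of smaller matrices, with $r=2t$ and $\epsilon=1/4$. The resulting net $\mathcal N_t$ has at most $\mathrm e^{bt}$ points.

Let $\lambda$ be the maximum of $\langle v,\cdot\rangle$ over the unit matrices of $W$ of rank at most $2t$. Each such matrix is a net point plus two matrices of $W$ of rank at most $2t$ and norm at most $1/4$. Thus $\lambda\le\max_{a\in\mathcal N_t}|\langle a,v\rangle|+\lambda/2$, which gives (2). ∎

Part (b) covers every finite family of subspaces used in [8]. Take $D_U=I-P_U$, where $U$ ranges over the sums of members of the family. Then $s\le\max\{1,\dim U\}$ for each such $U$ containing $x^\star$.

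Applying (a) to coordinate projections, block projections and the maps $x\mapsto(x_{[i+1]}-x_{[i]})/2$, and adding (c), gives the following values.

| Solution | $s$ | $b$ | $\chi$ |
|---|---|---|---|
| $\rho$ nonzero entries | $\rho$ | $O(\log 2n)$ | $\sqrt n$ |
| $\rho$ nonzero disjoint blocks of size $d$ | $\rho d$ | $O(d+\log 2n)$ | $\sqrt n$ |
| $\rho$ jumps | $\rho+1$ | $O(\log 2n)$ | $2n^{3/2}$ |
| rank $\rho$ | $\min\{n,\rho(n_1+n_2)\}$ | $O(n_1+n_2)$ | $4\sqrt n$ |

**Corollary 1.** *In these four cases, $\Lambda=O(\log(2n\kappa))$ and*

$$\mathbb E\,N(\varepsilon)\le C\,\Gamma(s)\big(\Lambda+\log(1/\varepsilon)\big)+Cn\Lambda\big(\rho+\sqrt{\kappa/M}\,\log2n\big).$$

*Proof.* In each case $b\rho\le Cs\log2n$. In Theorem 1(a), use $nm\le n\rho\Lambda$ and $\sqrt{nb\rho\Lambda m}\le s\ell+n\Lambda b\rho/s$. ∎

## IV. Convergence analysis

We first study the acceptance test and a single pass, then the two procedures, and finally count the iterations of Algorithm 2.

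### A. The test and a single pass

**Lemma 1** (Test). *For every $x$,*

$$\|x-\mathbf{pg}(x)\|\le2\|x-x^\star\|,\qquad \Delta(\mathbf{pg}(x))\le\tfrac L2\|x-x^\star\|^2.$$

*If $\kappa\|x-\mathbf{pg}(x)\|\le R$, then $c=\mathbf{pg}(x)$ satisfies $\Delta(c)\le\mu R^2/2$ and $\|c-x^\star\|\le R$.*

*Proof.* The maps $S=I-\nabla f/L$ and $\mathbf{pg}$ are nonexpansive, and $\mathbf{pg}(x^\star)=x^\star$. This gives the first inequality. The point $c$ minimizes the upper model $f(x)+\langle\nabla f(x),\cdot-x\rangle+\frac L2\|\cdot-x\|^2+g$ of $F$. Evaluating this model at $x^\star$ gives the second.

Finally, $L(Sx-Sc)\in\partial F(c)$ has norm at most $\mu R$. Strong convexity gives $\frac\mu2\|c-x^\star\|^2\le\Delta(c)\le\mu R^2/2$. ∎

Consequently $R_0\le2\kappa\|x^0-x^\star\|$, and Algorithm 2 always maintains

$$\|c-x^\star\|\le R_j,\qquad\Delta(c)\le\mu R_j^2/2. \tag{7}$$

Also, a test with threshold $R'$ is passed whenever $\|x-x^\star\|\le R'/(2\kappa)$.

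**Lemma 2** (The block $W$). *If $W\ne\{0\}$, the norm used by Search$(t)$ makes $W$ a block with $\delta_W\le15bt$. Its dual norm satisfies $|u|_*\le\sqrt n\|u\|$ on $W$, and $|u-u'|_*\le2\|u-u'\|$ for $u,u'\in\Sigma_t$.*

*Proof.* The Euclidean case is immediate. In case (5), we have $|v|\ge\max_{a\in\mathcal A}|\langle a,v\rangle|\ge\|v\|/\sqrt n$. Together with (2), this gives both dual bounds. The function $\Phi_W$ is strictly convex because $\mathcal A$ spans $W$.

We bound the trace of its Hessian, in the spirit of [1]. For $v\ne0$, let $Q=\sum_a\langle a,v\rangle^p$. Differentiating twice and dropping a negative semidefinite rank-one term gives

$$0\preceq\nabla^2\Phi_W(v)\preceq(p-1)Q^{2/p-1}\sum_a\langle a,v\rangle^{p-2}aa^\top.$$

Since $bt\ge\log2n$, we have $|\mathcal A|\le\mathrm e^{bt}+n\le\mathrm e^{2bt}$. Hölder's inequality then yields

$$\operatorname{tr}\nabla^2\Phi_W\le(p-1)|\mathcal A|^{2/p}\le\mathrm e(4bt+1)\le15bt.$$

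In particular, $\nabla\Phi_W$ is Lipschitz. For $\tau>0$, Gaussian integration by parts gives

$$\frac{d}{d\tau}\mathbb E\,\Phi_W(v+\tau\xi)=\tau\,\mathbb E\operatorname{tr}\nabla^2\Phi_W(v+\tau\xi)\le15bt\,\tau.$$

Integration and the symmetry of $\xi$ prove (3). ∎

**Lemma 3** (Sketching noise). *Condition on the state at the start of a step of Algorithm 1. On an enlarged probability space,*

$$G-\nabla f(y)=\sum_E(e_E^\circ+e_E'),$$

*where $e_E^\circ,e_E'\in E$ are centered. The vector $e_E^\circ$ has the law of $\tau_E\xi$, with $\xi$ standard Gaussian in $E$ and independent of $\tau_E$. Moreover,*

$$\mathbb E\,\tau_E^2=\nu_E,\qquad\mathbb E\|e_E'\|^2=3\nu_E,\qquad\text{where }\ \nu_E\le\frac{2L}{Mr_E}B_f(w_E,y).$$

*Proof.* Fix $E$ and $i$. Write $r=r_E$, $\Xi=\Xi_{iE}$ and $v=v_i=P_E(\nabla f_i(y)-\nabla f_i(w_E))$. The error of worker $i$ in this block is $\frac1r\Xi\Xi^\top v-v$, so we may assume $v\ne0$.

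Put $\hat v=v/\|v\|$ and $u=\Xi^\top\hat v\sim N(0,I_r)$. The matrix $\Xi-\hat vu^\top$ is independent of $u$. With an auxiliary independent $a\sim N(0,1)$, the vector

$$\xi=(\Xi-\hat vu^\top)\frac u{\|u\|}+a\hat v$$

is standard Gaussian in $E$ and independent of $u$. We have the identity

$$\frac1r\Xi\Xi^\top v-v=\frac{\|v\|\|u\|}r\,\xi+\Big(\frac{\|u\|^2}r-1-\frac{a\|u\|}r\Big)v.$$

The coefficient of $\xi$ has second moment $\|v\|^2/r$. The coefficient of $v$ is centered, with variance $2/r+1/r$.

Let $e_E^\circ$ and $e_E'$ be the averages of these two terms over the independent workers. Given all the vectors $u$, the average $e_E^\circ$ is an isotropic Gaussian in $E$. The moment identities hold with $\nu_E=\sum_i\|v_i\|^2/(M^2r_E)$. Finally, $\|v_i\|^2\le2LB_{f_i}(w_E,y)$ because $f_i$ is convex and $L$-smooth. ∎

**Lemma 4** (One pass). *The output of Algorithm 1 satisfies*

$$\mathbb E\,\Delta(\bar x)\le\tfrac1{54}\Big(3\Delta(x_0)+\tfrac\mu2\Psi(x^\star)\Big).$$

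*Its expected cost is at most $C\sum_E\big(\dim E+\sqrt\kappa+\sqrt{\kappa\delta_E\dim E/M}\big)$, and its cost never exceeds $Cn\sqrt\kappa$.*

*Proof.* Consider a step from $(x,z,w_E)$ to $(x^+,z^+,w_E^+)$, conditionally on the past. Put $d=z^+-z$, $e=G-\nabla f(y)$ and $F_y=f(y)+\langle\nabla f(y),\cdot-y\rangle+g$.

We have $x^+=\theta z^++\sum_E\beta_Ew_E+\alpha x$ and $L\theta^2=\mu/4$. Smoothness of $f$, convexity of $F_y$ and $F_y\le F$ give

$$F(x^+)\le\theta F_y(z^+)+\sum_E\beta_E\big(F(w_E)-B_f(w_E,y)\big)+\alpha F(x)+\tfrac\mu8\|d\|^2.$$

Optimality of $z^+$ gives the three-point inequality

$$\eta\big(\langle G,z^+-x^\star\rangle+g(z^+)-g(x^\star)\big)\le B_\Psi(x^\star,z)-B_\Psi(x^\star,z^+)-B_\Psi(z^+,z).$$

Combining the two, with $\theta/\eta=\mu/2$ and $F_y(x^\star)\le F(x^\star)$, we obtain

$$\begin{aligned}\Delta(x^+)+\tfrac\mu2B_\Psi(x^\star,z^+)\le{}&\alpha\Delta(x)+\sum_E\beta_E\big(\Delta(w_E)-B_f(w_E,y)\big)\\&+\tfrac\mu2B_\Psi(x^\star,z)-\theta\langle e,z-x^\star\rangle+\tfrac\mu2\mathcal R,\end{aligned}\tag{8}$$

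where $\mathcal R=\frac14\|d\|^2-B_\Psi(z^+,z)-\eta\langle e,d\rangle$.

Let $u_E=P_E(z-z_0)$ and $v_E=\nabla\Phi_E^*(u_E)$. By Lemma 3,

$$\mathcal R=\Big[-\tfrac14\|d\|^2-\eta\Big\langle\sum_Ee_E',d\Big\rangle\Big]+\sum_E\Big[-\eta\langle e_E^\circ,P_Ed\rangle-B_{\Phi_E^*}(u_E+P_Ed,u_E)\Big].$$

Since the blocks are orthogonal, the first bracket is at most $\eta^2\sum_E\|e_E'\|^2$. By the Fenchel–Young inequality, the bracket of block $E$ is at most

$$\Phi_E(v_E-\eta e_E^\circ)-\Phi_E(v_E)+\eta\langle e_E^\circ,u_E\rangle.$$

By (3), the expectation of this quantity is at most $\eta^2\delta_E\nu_E/2$. As $\mu\eta^2=1/L$ and $3+\delta_E/2\le4\delta_E$, the choice of $r_E$ gives

$$\tfrac\mu2\,\mathbb E\,\mathcal R\le\sum_E\frac{(3+\delta_E/2)\,\nu_E}{2L}\le\sum_E\beta_EB_f(w_E,y).$$

Now let $\mathcal L=\Delta(x)+\sum_E\Delta(w_E)+\frac\mu2B_\Psi(x^\star,z)$. We have $\mathbb E\,e=0$ and $\mathbb E\,\Delta(w_E^+)=(1-\beta_E)\Delta(w_E)+\beta_E\Delta(x)$. Hence (8) implies

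$$\mathbb E\,\mathcal L^+\le\mathcal L-\theta\Delta(x).$$

Initially $\mathcal L\le3\Delta(x_0)+\frac\mu2\Psi(x^\star)$, because $\Psi$ and its gradient vanish at $z_0$. Summing over the steps, and using convexity and $\theta T\ge54$, proves the estimate.

Block $E$ costs $\dim E$ at the start. Each step then costs on average $r_E+\beta_E\dim E\le1+17\sqrt{\delta_E\dim E/M}$, and never more than $Cn$. ∎

### B. Jumps and searches

Call an iteration of Algorithm 2 with parameters $(j,h)$ *obstructed* if $[R_{j+6h},R_{j-6h}]$ contains a scale. Call it *rejected* if the test of line 6 fails, and *accepted* otherwise. The next two lemmas are conditional on the past, and we write $R=R_j$.

**Lemma 5** (Jump). *A jump and its test have expected cost at most $C(n+h\Lambda\Gamma(s))$. An unobstructed iteration is rejected with probability at most $\omega^2$.*

*Proof.* The cost follows from Lemma 4, since $\dim V\le s$ by (7).

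Suppose that the iteration is unobstructed. Definition 2, with $q=\omega^{6h}$ and $t=0$, gives

$$\|P_Wx^\star\|\le\zeta\le\frac{\omega^{2h}R}{256\kappa^4}.$$

Thus $\tilde g$ is proper and $-\nabla f(x^\star)\in\partial\tilde g(x^\star)$. Let $\tilde x$ minimize the surrogate and put $d=\tilde x-x^\star$, so that $\|P_Wd\|\le2\zeta$.

The vector $\nabla f(x^\star)-\nabla\tilde f(x^\star)$ has a $V$-component of norm at most $L\zeta$ and a $W$-component of norm at most $LR+\mu\zeta\le2LR$. Strong convexity of $\tilde f$ and monotonicity of $\partial\tilde g$ give

$$\mu\|d\|^2\le\langle\nabla f(x^\star)-\nabla\tilde f(x^\star),d\rangle\le L\zeta\|d\|+4LR\zeta.$$

Therefore

$$\|d\|\le\kappa\zeta+2\sqrt{\kappa R\zeta}\le3\kappa\sqrt{R\zeta}\le\frac{\omega^hR}{4\kappa}.$$

In particular $\|c-\tilde x\|\le2R$. By Lemma 1, the surrogate gap after the first step is at most $2LR^2$. In each pass $\Psi(\tilde x)\le\|\tilde x-x_0\|^2$, so by Lemma 4 the expected gap is at least halved. The output $x$ thus satisfies $\mathbb E\|x-\tilde x\|^2\le4\kappa\omega^{7h}R^2$.

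By Markov's inequality, $\|x-\tilde x\|>\omega^hR/(4\kappa)$ has probability at most $64\kappa^3\omega^{5h}\le\omega^2$. Outside this event, $\|x-x^\star\|\le R_{j+h}/(2\kappa)$ and the test is passed. ∎

**Lemma 6** (Search). *Let $t_j$ be the number of scales in $[R_{j+6},R_{j-6}]$. The expected cost of line 10 is at most*

$$S_j=C\Lambda\min\big\{\Gamma(n),\ n+\Gamma(s)+\varphi(\max\{t_j,1\})\big\}.$$

*Its number of trials has second moment at most $C\log^2(2n)$.*

*Proof.* Let $t^*=\min\{\max\{t_j,1\},n/b\}\ge1$ and $\zeta=\chi\omega^6R$, and consider a trial with $t\ge t^*$. There is $u^\star\in\Sigma_t$ with $\|P_Wx^\star-u^\star\|\le\zeta$, either by Definition 2 or because $\Sigma_t=W$.

In a pass starting from $x_0$, put $d=\|x_0-x^\star\|$. The choice of $u_0$ gives $\|u_0-P_Wx_0\|\le d+\zeta$. Hence $\|z_0-x^\star\|\le2d+\zeta$ and $\|u_0-u^\star\|\le2(d+\zeta)$. Lemma 2 gives $|P_Wx^\star-u_0|_*\le4d+5\sqrt n\,\zeta$, and so

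$$\Psi(x^\star)\le(2d+\zeta)^2+\tfrac12(4d+5\sqrt n\,\zeta)^2\le24d^2+27n\zeta^2.$$

Since $\mu d^2/2\le\Delta(x_0)$, Lemma 4 yields $\mathbb E\,\Delta(\bar x)\le\Delta(x_0)/2+\mu n\zeta^2/4$. Iterating from (7), the output of the trial satisfies

$$\mathbb E\|x-x^\star\|^2\le\omega^7R^2+n\zeta^2\le2\omega^7R^2.$$

By Markov's inequality, its test fails with probability at most $8\kappa^2\omega^5\le1/16$.

Let $t_{\rm in}$ be the integer of line 9. By minimality, $\varphi(t_{\rm in})\le n+\Gamma(s)+\varphi(1)$. By Lemmas 2 and 4, any trial with $t\ge t_{\rm in}$ has expected cost at most $C\Lambda\varphi(t)$, including its test.

The value $\varphi(t)$ doubles at each trial. After at most $1+\log_4n$ trials we have $t\ge t^*$, and from then on the probability of continuing falls by a factor of at least $16$ per trial. This proves the moment bound. It also bounds the expected cost by $C\Lambda(\varphi(t_{\rm in})+\varphi(t^*))$. We conclude with $\varphi(1)\le\varphi(t^*)\le n\sqrt{\kappa/M}$. ∎

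### C. Counting the iterations

The next lemma bounds the number of full gradients. Its principle, that only boundedly many scales require work, is reminiscent of the crossover events of [19].

**Lemma 7** (Counting). *Fix an integer $J\ge1$. Let $K$ be the number of iterations starting at a level below $J$, and let $h_1,\ldots,h_K$ be their jump lengths. Let $Z$ count those that are both unobstructed and rejected. Then*

$$K\le\sum_{k\le K}h_k\le7J,\qquad K\le51\rho\log_2(4n)+2J/n+2Z.$$

*Proof.* By induction, $h\le j+1$ at all times. The level after iteration $K$ is therefore below $2J$, and the lengths of accepted jumps sum to at most $2J$.

An accepted jump increases $h$ by at most its length. A rejection with $h>1$ decreases it by $h/2$. Since $h$ starts at $1$ and stays at least $1$, the lengths of these rejected jumps sum to at most $4J$. Each rejection with $h=1$ raises the level, so there are at most $J$ of them. This proves the first bound.

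Two rejected iterations with the same length $h$ have levels at least $h/2$ apart. For $h=1$, this holds because the level increases. For $h>1$, an accepted jump of length $h/2$ must occur between them.

A scale $R_0\omega^\lambda$ obstructs $(j,h)$ only if $|j-\lambda|\le6h$. It thus accounts for at most $25$ rejections of each length. The total number of rejections is at most $25\rho(1+\log_2H)+Z$.

Tracking $\log_2h$ shows that the accepted jumps with $h<H$ outnumber the rejections by at most $\log_2H$. At most $2J/H$ accepted jumps have length $H$. Adding these counts and using $n\le H<2n$ proves the second bound. ∎

*Proof of Theorem 1.* The accuracy statement follows from (7) and $R_0\le2\kappa\|x^0-x^\star\|$. The required level is $J=\lceil\log(2\kappa/\varepsilon)/\Lambda\rceil$, and $J\le\Lambda J\le2\ell$. The two bounds of Lemma 7 give

$$nK\le Cnm+2J+2nZ. \tag{9}$$

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Let $Y_k$ be the cost of that iteration, and let $Z_k$ indicate that it is unobstructed and rejected. Lemma 5 gives $\mathbb E_kZ_k\le\omega^2$.

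(a) In an unobstructed iteration, line 10 contributes at most $C\omega^2\Lambda\Gamma(n)\le C\Lambda$ to $\mathbb E_kY_k$. An obstructed iteration can reach line 10 only if $h=1$. Such iterations occur at distinct levels of the deterministic set

$$\mathcal J=\{0\le j<J:t_j\ge1\}.$$

Lemmas 5–7 therefore give

$$\sum_{k\le K}\mathbb E_kY_k\le C\big(nK+\Gamma(s)\ell\big)+\sum_{j\in\mathcal J}S_j. \tag{10}$$

The right-hand side is at most $C\Gamma(n)\ell$, because $K\le7J$ and $S_j\le C\Lambda\Gamma(n)$.

For the other bound, note that each scale is counted in at most $13$ of the numbers $t_j$. Thus $\sum_jt_j\le13\rho$ and $\Lambda|\mathcal J|\le13m$. By the Cauchy–Schwarz inequality, $\sum_{j\in\mathcal J}\sqrt{t_j}\le\sqrt{13\rho|\mathcal J|}$, so

$$\sum_{j\in\mathcal J}S_j\le C\Big(nm+\Gamma(s)m+\sqrt{nb\rho\Lambda m\,\kappa/M}\Big). \tag{11}$$

The event $\{k\le K\}$ is determined before iteration $k$, and $K\le7J$. Hence

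$$\mathbb E\sum_{k\le K}Y_k=\mathbb E\sum_{k\le K}\mathbb E_kY_k,\qquad n\,\mathbb E Z\le7Jn\omega^2\le7J.$$

Combining (9)–(11) and adding the initial cost $n\le nm$ proves (a).

(b) By $h\le H$ and Lemmas 4 and 6, the martingale differences $Y_k-\mathbb E_kY_k$ and $Z_k-\mathbb E_kZ_k$ have variances bounded uniformly in $k$. By the strong law for martingales, their sums up to $K\le7J$ are almost surely $o(J)$. Since $m\le\rho\Lambda$, (9)–(11) give

$$N(\varepsilon)\le C\Gamma(s)\Lambda J+o(J)\qquad\text{almost surely}.$$

As $\Lambda J/\log(1/\varepsilon)\to1$, this proves (b).

(c) During the passes of a jump, a worker needs only the $V$-components of the query points, by (4). An iteration without line 10 therefore sends it at most $C(n+h\Lambda s\sqrt\kappa)$ scalars. By Lemma 6, line 10 sends it on average at most $C\Lambda n\sqrt\kappa\log2n$ scalars.

Line 10 is executed at most $|\mathcal J|+Z$ times. The claim follows from Lemma 7, (9), and the bounds $\Lambda|\mathcal J|\le13m$, $\mathbb EZ\le7J\omega^2$ and $\omega^2n\sqrt\kappa\log2n\le1$. ∎

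## V. Discussion

Theorem 1 uses the same assumptions on the functions as [8]. For any finite family of subspaces, every solution has a complexity $(s,s)$ with $s\le n$. The expected cost is always $O(\Gamma(n)\ell)$, and it improves automatically when $s$ is small. If all workers must use a common subspace, as in [8], they can share their Gaussian directions and act as one worker. The theorem then holds with $M=1$.

The result concerns communicated real numbers only. Unlike `DRPSD`, the method chooses its own sampling distribution. The master's subproblems are solved exactly, and the sets $\mathcal N_t$ may be exponentially large, so we claim no bound on running time. We also prove no lower bound for the overhead in Theorem 1(a).
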